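# The Generalized Newton Method Stalls on Random Absolute Value Equations with Singular Values Just Above 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the absolute value equation $Ax-|x|=b$ in high dimension $n$, with prescribed singular values, uniformly random right singular vectors and a planted random solution. Suppose that the singular values lie in $[1+\delta,1+2\delta]$. For small fixed $\delta>0$, the generalized Newton method, started at a given point without zero components, keeps at least 49% of the signs wrong for $n^{1/3-o(1)}$ iterations. For $\delta\ge n^{-1/7}$, every choice of step sizes in $(0,1]$ needs at least of order $1/\delta$ iterations. In contrast, for $\delta\ge n^{-1/30}$, treating the signs of small components as zero gives the exact solution in $O(\log(1/\delta)+\log\log n)$ iterations. All three results hold with probability tending to 1.

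**Keywords:** absolute value equation, generalized Newton, step size, average-case complexity

## 1. Introduction

Our subject is the absolute value equation (AVE)
$$g(x):=Ax-|x|-b=0, \tag{1}$$
with $A\in R^{n\times n}$ and $b\in R^n$. It has exactly one solution when all singular values of $A$ are greater than 1 [14]. Mangasarian [13] introduced the generalized Newton iteration
$$x^{k+1}=(A-D(x^k))^{-1}b,\qquad D(x)=\mathrm{diag}(\mathrm{sign}(x)), \tag{2}$$
and proved that it converges when $\|A^{-1}\|<1/4$. On two families of random problems with $n=1000$, it averaged five and about eight iterations. He inferred that singular values above 1 suffice, and he asked for a proof and for a study of step sizes.

The constant $1/4$ has since been raised to $1/3$ [8, 9], and there are related results in other norms [15]. Griewank, Bernt, Radons and Streubel [8] showed that (2) can cycle when $\|A^{-1}\|$ is slightly above $1/2$. Their matrices are multiples of a cyclic shift. Such examples leave open the inference that the experiments actually suggest, namely that a few iterations solve a typical instance with singular values above 1. See [10] for a survey. We know of no earlier lower bound for dense random instances.

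We show that this inference is false, that step sizes do not rescue it, and that a small change in $D(x)$ does. Our instances are
$$A=BQ',\qquad b=A\bar x-|\bar x|. \tag{3}$$
Here $B$ is any fixed matrix whose singular values are at least $1+\delta$, and $Q$ is uniformly distributed on the orthogonal group. As in the first experiment of [13], the solution $\bar x$ is uniform on $[-1,1]^n$ and independent of the matrix. The starting point $x^0$ is fixed in advance. By the reduction used in [13], these instances are linear complementarity problems with the positive definite matrix $(A+I)(A-I)^{-1}$.

Section 2 shows that the Newton errors behave like correlated Gaussian vectors for polynomially many iterations. Section 3 derives two lower bounds.

- If all singular values are close enough to 1 and $x^0$ has no zero component, iteration (2) does about as well as guessing the signs for $c(\delta n/\log^2n)^{1/3}$ steps (Proposition 4). This includes the perfectly conditioned matrices $A=(1+\delta)Q'$.
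- If the singular values are at most $1+\Delta$, where $n^{-1/7}\le\delta\le\Delta\le1$, then $c/\Delta$ steps do not suffice for any step sizes in $(0,1]$. The step sizes may even be chosen with knowledge of the solution (Proposition 5).

Section 4 replaces the signs of small components by zeros. For $n^{-1/30}\le\delta\le1$ and $x^0\in[-1,1]^n$, the resulting iteration terminates in $O(\log(1/\delta)+\log\log n)$ steps (Proposition 7). On the same random instances, it can therefore need logarithmically many linear solves while (2), with any of these step sizes, needs polynomially many. For comparison, the smoothing Newton method of [4] converges globally when the singular values exceed 1, and the standard interior point bound [11] carries a factor $\sqrt n$. Section 5 lists open questions.

We reveal the random matrix one product at a time, a technique from the analysis of message passing [1, 3, 16]. Li and Wei [12] combined Gaussian spans with uniform concentration to follow a growing number of iterations. Here each step inverts a matrix, depends discontinuously on the previous step, and may be chosen adversarially.

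**Notation.** A prime denotes transposition and $\|\cdot\|$ the 2-norm. For $x\in R^n$ we write $\|x\|_n=\|x\|/\sqrt n$. The $i$th row of $G$ is $G_i$, and $\mathbf 1$ is a vector of ones. For $\mu\ge0$, the diagonal matrix $D_\mu(x)$ has $i$th entry $\mathrm{sign}(x_i)$ if $|x_i|>\mu$, and 0 otherwise. The expectation of $f$ restricted to an event $Z$ is $E[f;Z]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $n$ is sufficiently large.

## 2. Newton Iterates and Gaussian Subspaces

At an iterate $x^k$, put $D_k=D_{\mu_k}(x^k)$ and define the Newton point and its error by
$$y^{k+1}=x^k-(A-D_k)^{-1}g(x^k),\qquad e^{k+1}=y^{k+1}-\bar x. \tag{4}$$
These exist because $\|(A-D_k)^{-1}\|\le1/\delta$. Rearranging (4) gives
$$Ae^{k+1}=D_k(y^{k+1}-x^k)+|x^k|-|\bar x|. \tag{5}$$
For $\mu_k=0$ this becomes
$$Ae^{k+1}=D_ky^{k+1}-|\bar x|. \tag{6}$$

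We consider two kinds of run.

In a **sign run**, all $\mu_k$ are zero, and each $x^k$ with $k\ge1$ is a positive multiple of a point
$$\lambda_kx^0+\sum_{l=1}^k\alpha_{kl}y^l,\qquad \lambda_k\in R,\quad\sum_l\alpha_{kl}=1,\quad\sum_l|\alpha_{kl}|\le n. \tag{7}$$
The coefficients may depend on all the data in any way. This covers (2) and every iteration $x^{k+1}=x^k+\theta_k(y^{k+1}-x^k)$ with $\theta_k\in(0,1]$. It also covers mixing and extrapolation of earlier Newton points with the coefficients allowed in (7).

In a **dead-zone run**, the thresholds $\mu_k\ge0$ are fixed in advance, $\|x^0\|_\infty\le1$, and $x^k=y^k$ for $k\ge1$. This is (7) with $\lambda_k=0$ and all the weight on $y^k$.

To describe a typical coordinate, take three independent random variables: $\omega$, uniform over the entries of $x^0$; $\xi$, uniform on $[-1,1]$; and $\gamma$, standard normal in $R^m$. The symbols $P$ and $E$ refer to $(\omega,\xi,\gamma)$. For a number of steps $T$, let $\mathcal F$ be the class of functions
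$$f=\ell_0+\sum_{j=1}^{T+4}\mathrm{sign}(\ell_j)\,\tilde\ell_j,$$
where all $\ell_j$ and $\tilde\ell_j$ are affine functions of $(\omega,\xi,\gamma)$.

**Lemma 1 Adaptive Products.** *Let $m\le n$. Suppose each of $q_1,\dots,q_m$ is a function of $\bar x$ and of the products of $Q$ with its predecessors. On an enlarged probability space there is an $n\times m$ standard Gaussian matrix $G$, independent of $\bar x$, whose column space contains every $Qq_j$.*

**Proof:** Orthonormalize the $q_j$ as they appear. If one lies in the span of its predecessors, substitute a new direction chosen by a fixed rule. Given $\bar x$ and the earlier products, the image of the new unit vector is uniform on the unit sphere orthogonal to the earlier images. The images therefore form a uniformly random orthonormal frame independent of $\bar x$. Their span has the law of the column space of a Gaussian matrix. ■

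**Lemma 2 Gaussian Representation of a Run.** *There are absolute constants $C_1,C_2$ with the following property. Let $2/n\le\delta\le1$ and $T\ge1$. Put*
$$p=\lceil C_1T\delta^{-1}\log n\rceil,\quad m=Tp,\quad \eta=n^{-50T},\quad \epsilon=C_2\sqrt{\frac{Tm\log n}{n}}\le C\sqrt{\frac{T^3\log^2n}{\delta n}},$$
*and assume $\epsilon\le1/2$. With probability at least $1-n^{-Tm}$, every sign run of length $T$ admits a matrix $G\in R^{n\times m}$ and vectors $u_1,\dots,u_T\in R^m$ satisfying (a)–(d). Here $\zeta_i=(x_i^0,\bar x_i,G_i)$.*

*(a) $\|e^k-Gu_k\|_\infty\le\eta/n$ for $1\le k\le T$.*

*(b) For all $u$, $(1-\epsilon)\|u\|\le\|Gu\|_n\le(1+\epsilon)\|u\|$ and $\|Gu\|_\infty\le\epsilon\sqrt n\,\|u\|$.*

*(c) For all $f\in\mathcal F$, $\left|\frac1n\#\{i:f(\zeta_i)>0\}-P(f>0)\right|\le\epsilon$.*

*(d) Outside one set of at most $\epsilon n$ indices $i$, we have $(D_k)_{ii}=s_k(\zeta_i)$ for $1\le k\le T$, where*
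$$s_k=\tfrac12\big(\mathrm{sign}(X_k-\mu_k)+\mathrm{sign}(X_k+\mu_k)\big),\quad X_k=\lambda_k\omega+\xi+v_k'\gamma,\quad v_k=\sum_l\alpha_{kl}u_l.$$

*The same conclusion holds for any given dead-zone run.*

**Proof:** The matrices $D_k$ depend on all of $Q$, so Lemma 1 does not apply to a run directly. We construct a family of procedures to which it does apply, and show that every run is imitated by one of them.

*The procedures.* Let $N=2m+4$. For a subspace $V\subset R^n$ of dimension at most $m$, list the diagonal matrices with entries in $\{0,\pm1\}$ that differ in at most $2N$ places from some $D_{\mu_k}(\lambda x^0+\bar x+v)$, where $\lambda\in R$ and $v\in V$. A family of $r$ affine functions of $d$ variables has at most $(2r+1)^d$ sign patterns. The list therefore has at most
$$(4n+1)^{m+1}(3n)^{2N}\le n^{3N}$$
members.

There is one procedure for each word $w\in\{1,\dots,n^{3N}\}^T$. It knows $B$, $\bar x$, $x^0$ and $D_0$. In round $k\ge1$ it forms the list for the span $V$ of the products with $Q$ obtained so far. It takes as $D_k$ the member numbered $w_k$ in lexicographic order, or the first member if the list is too short. In each round $k=0,\dots,T-1$ it performs $p$ iterations
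$$z\leftarrow QB^{-1}(D_kz+r^k),$$
starting from $z=0$, and calls the result $\tilde e^{k+1}$. For sign runs it uses $r^k=D_k\bar x-|\bar x|$. For a dead-zone run it uses $r^k=|\bar x+\tilde e^k|-|\bar x|-D_k\tilde e^k$, with $\tilde e^0=x^0-\bar x$.

Lemma 1 gives a Gaussian matrix $G_w$, independent of $\bar x$, whose column space contains all these products.

*Properties shared by all words.* Standard Gaussian bounds [6] say that the singular values of $G_w$ lie in $\sqrt n\pm(\sqrt m+t)$, except with probability $2e^{-t^2/2}$. Also, a given row has norm at most $\sqrt m+t$, except with probability $e^{-t^2/2}$. So (b) fails for $G_w$ with probability at most $(n+2)e^{-\epsilon^2n/8}$.

The sets $\{f>0\}$, $f\in\mathcal F$, cut out at most $S=(2n+1)^{2(T+5)(m+3)}$ subsets of any $n$ points. To see this, first fix the sign patterns of the $\ell_j$, after which $f$ is linear in its remaining parameters. The Vapnik–Chervonenkis inequality [7, Theorem 12.5] bounds the probability that (c) fails by $8Se^{-\epsilon^2n/32}$. Its symmetrization proof needs only independence of the $\zeta_i$, whose average law is $P$.

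We also need the following property:
$$\#\{i:|\lambda x_i^0+\bar x_i+(G_w)_iu-t|\le\eta\}<N\quad\text{for all }\lambda,t\in R,\ u\in R^m. \tag{8}$$
Condition on $G_w$ and fix $N$ indices. The corresponding rows of $[x^0,G_w,\mathbf 1]$ have rank at most $N/2$. Choose a basis of maximal volume among them. By Cramer's rule, every other row is a combination of basis rows with coefficients in $[-1,1]$. If these indices violate (8), then each nonbasic $\bar x_i$ lies within $N\eta$ of a number determined by the basic ones. Hence (8) fails with probability at most $n^N(N\eta)^{N/2}$.

There are $n^{3NT}$ words. For large $C_2$, properties (b), (c) and (8) hold for all of them with probability at least $1-n^{-Tm}$.

*Imitating a run.* Suppose that a procedure has used the true matrices $D_0,\dots,D_{k-1}$ of a run. Its inner iteration contracts by the factor $1/(1+\delta)$. By (5) and (6), the fixed point is the true error when the input $r$ is exact. In a dead-zone run, both the true error and an inherited approximation error grow by a factor of at most $2/\delta\le n$ per round. In either kind of run,
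$$\|e^l-\tilde e^l\|_n\le n^{4T}(1+\delta)^{-p}\qquad(l\le k).$$
For $C_1=120$ this gives (a) for $l\le k$.

By (7), the suitably scaled $x^k$ is then within $\eta$, in every component, of a point $\lambda_kx^0+\bar x+v$ with $v\in V$. Apply (8) with $t=\pm\mu_k$ to any completion of the current word. It shows that the true $D_k$ differs in at most $2N$ places from the matrix of this point. So the true $D_k$ is on the list.

By induction, some word reproduces the whole run. Take $G=G_w$ for that word. Property (d) follows because $2NT\le\epsilon n$. ■

**Lemma 3 Second Moments.** *Assume (b) and (c). Let $f\in\mathcal F$, and let $z\in R^n$ satisfy $z_i=f(\zeta_i)$ for all but $\epsilon n$ indices.*

*(i) For every $K$, $\left|\frac1n\sum_i\min(z_i^2,K^2)-E\min(f^2,K^2)\right|\le3\epsilon K^2$.*

*(ii) If $\tau\ge0$, $|z|\le\tau\mathbf 1+|Gu|+|Gv|$ and $|f|\le\tau+|u'\gamma|+|v'\gamma|$, then*
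$$\left|\,\|z\|_n^2-Ef^2\right|\le C\sqrt\epsilon\,(\tau+\|u\|+\|v\|)^2.$$

**Proof:** For (i), apply (c) to $\pm f-\sqrt t$ and integrate over $0\le t\le K^2$.

For (ii), scale so that $\tau+\|u\|+\|v\|=1$, and put $K=\epsilon^{-1/4}$. Then
$$(z_i^2-9K^2)_+\le9((G_iu)^2-K^2)_++9((G_iv)^2-K^2)_+,$$
and the same holds for $f$. We have $E((u'\gamma)^2-K^2)_+\le3/K^2$. By (b) and (i), the average of $((G_iu)^2-K^2)_+$ is at most $3\epsilon+3/K^2+3\epsilon K^2$. The same bounds hold for $v$. So truncation at $9K^2$ changes both second moments by $O(\sqrt\epsilon)$, and (i) completes the proof. ■

## 3. Lower Bounds for the Generalized Newton Method

Both bounds have the same cause. A matrix of signs $\pm1$ preserves length, and $A$ nearly does. Equation (6) can then absorb the effect of the wrong signs only through a very large error. In this section $s_0=\mathrm{sign}(\omega)$ and $Y_l=\xi+u_l'\gamma$.

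**Proposition 4 Stalling of the Newton Iteration.** *There are absolute constants $c,\Delta_0>0$ with the following property. Let the singular values of $B$ lie in $[1+\delta,1+\Delta_0]$, where $\delta>0$, and let $x^0$ have no zero component. With probability at least $1-e^{-cn}$, every iterate $x^k$ of (2) on the instance (3) with*
$$1\le k\le c\,(\delta n/\log^2n)^{1/3}$$
*differs in sign from $\bar x$ in at least $0.49n$ components.*

**Proof:** Apply Lemma 2 with $T=\lfloor c_0(\delta n/\log^2n)^{1/3}\rfloor$. We may assume $T\ge1$. Then $\epsilon\le Cc_0^{3/2}$, and the failure probability is exponentially small in $n$.

Put $t_l=\|u_l\|$ and $f_l=s_{l-1}Y_l-|\xi|$. By (6), the function $f_l$ describes the components of $Ae^l$. We have $\|A'A-I\|\le3\Delta_0$. Apply Lemma 3(ii) to $f_j/(1+t_j)\pm f_l/(1+t_l)$ and use (a), (b) and (d). This gives
$$|u_j'u_l-Ef_jf_l|\le\theta(1+t_j)(1+t_l),\qquad \theta=C(\Delta_0+\sqrt\epsilon), \tag{9}$$
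for all $j,l\le T$.

Fix a small absolute constant $\rho$. Then choose $c_0$ and $\Delta_0$ so that $\theta$ is a sufficiently small multiple of $\rho^2$ or less. With $N_l=u_l'\gamma/t_l$, we prove by induction on $k$ that
$$t_l\ge1/\rho\quad(1\le l\le k),\qquad |EN_jN_l|\le\rho\quad(1\le j<l\le k). \tag{10}$$
For $k=0$ there is nothing to prove. Assume (10) for some $k<T$, and write
$$e=u_{k+1}'\gamma,\quad t=t_{k+1},\quad r=s_k\xi-|\xi|,\quad M=\max_{1\le l\le k}|EeN_l|,$$
with $M=0$ if $k=0$. Thus $f_{k+1}=s_ke+r$.

*Correlations.* For $1\le l\le k$, inequality (9) gives
$$\left|EeN_l-E[(s_ke+r)f_l/t_l]\right|\le2\theta(1+t), \tag{11}$$
and $|f_l/t_l-s_{l-1}N_l|\le2\rho$.

Apart from $e$, the second expectation involves only the Gaussian variables $N_j$ with $j\in\{k,l,l-1\}$ and $j\ge1$. Orthonormalize these to $\hat N_j$, which moves each by $O(\rho)$ in $L^2$. We may replace $e$ by its projection $\sum_j\hat c_j\hat N_j$, and $|\hat c_j|\le(1+C\rho)M$. Put $\hat s_j=\mathrm{sign}(\hat N_j)$ and $\hat s_0=s_0$. By (10), $P(s_j\ne\hat s_j)\le C\rho$. By the Cauchy–Schwarz inequality, the second expectation in (11) is within $C\sqrt\rho\,(1+M)$ of
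$$E\Big[\Big(\hat s_k\sum_j\hat c_j\hat N_j+\hat s_k\xi-|\xi|\Big)\hat s_{l-1}\hat N_l\Big].$$

The terms containing $\xi$ vanish, since $E\xi=0$ and $E\hat s_{l-1}\hat N_l=0$. The product $\hat s_k\hat N_j\hat s_{l-1}\hat N_l$ is odd in one of the Gaussian variables unless $l=k\ge2$ and $j=k-1$. In that case its mean is $2/\pi$. Hence
$$M\le(2/\pi+C\sqrt\rho)M+C\sqrt\rho+2\theta(1+t).$$
Since $2/\pi<1$, we obtain
$$M\le C\sqrt\rho+C\theta(1+t). \tag{12}$$

*Size of the new error.* We have $s_k^2=1$ almost surely. For $k=0$ this uses the hypothesis on $x^0$. Also $Er^2=2/3+O(\rho)$ by (10), and projecting $e$ on $N_k$ shows that $|Es_kre|\le2M$. The case $j=l=k+1$ of (9) gives
$$\theta(1+t)^2\ge Ef_{k+1}^2-t^2\ge\tfrac23-C\sqrt\rho-C\theta(1+t).$$
Therefore $t\ge c/\sqrt\theta\ge1/\rho$. By (12), $M/t\le C\sqrt\theta\le\rho$. This proves (10) for $k+1$.

Finally, (10) gives $P(s_k\xi<0)\ge1/2-\rho$. Apply (c) to $-s_k\xi$ and use (d). The fraction of wrong signs is at least $1/2-\rho-2\epsilon\ge0.49$. ■

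A step size lets the method average out the errors of several Newton points. The next result limits what averaging can achieve. We regard each Newton point as a noisy observation of $\bar x$ and show that every one after the first adds only $O(\Delta)$ to the total precision.

**Proposition 5 Lower Bound for All Step Sizes.** *There is an absolute constant $c>0$ with the following property. Let the singular values of $B$ lie in $[1+\delta,1+\Delta]$, where $n^{-1/7}\le\delta\le\Delta\le1$, and let $x^0$ be any fixed point. With probability at least $1-1/n$, in every sign run on the instance (3), every iterate $x^k$ with $1\le k\le c/\Delta$ differs in sign from $\bar x$ in at least $cn$ components.*

The choice $x^k=y^k$ is allowed, so the Newton points obey the same bound.

**Proof:** Apply Lemma 2 with $T=\lfloor c_0/\Delta\rfloor$, which we may assume is at least 1. The hypotheses give $\epsilon\log^2n\le\Delta$. By (6), $\|e^l\|_n\le2/\delta$, so $\|u_l\|\le5/\delta\le n$.

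*Retained points.* Retain the index 1. Retain a later index $l$ if $u_l$ is at distance at least $n^{-3}$ from the span of the vectors retained before it. Let $J$ be the set retained up to step $k$. Let $U$ have the columns $u_l$, $l\in J$, and define the precision
$$\kappa=\mathbf 1'(U'U)^{-1}\mathbf 1.$$
We prove by induction on $k\le T$ that
$$\kappa\le30+Ck\Delta\le100,\qquad \mathrm{dist}\big(u_l,\ \mathrm{aff}\{u_j:j\in J\}\big)\le n^{-2}\quad(l\le k), \tag{13}$$
where aff denotes the affine hull. The constant $c_0$ is chosen last, to ensure the bound 100.

For $k=1$ we have $(A-D_0)e^1=D_0\bar x-|\bar x|$. Here $\|A-D_0\|\le3$ and $E(s_0\xi-|\xi|)^2\ge1/3$. Lemma 3(ii) gives $\|u_1\|^2\ge1/30$, which is (13).

*Consequences of (13).* Let $\mathcal O$ denote the observations $\omega$ and $Y_J=(Y_l)_{l\in J}$. By (7) and (13), each $v_j$ with $1\le j\le k$ is within $1/n$ of the affine hull in (13). Replacing $v_j$ by the nearest point of that hull turns $s_j$ into a sign $\hat s_j$ that is a function of $\mathcal O$. The density of $\xi$ is at most $1/2$, so
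$$P(s_j\ne\hat s_j)\le1/n,\qquad \hat s_j=\pm1\ \text{almost surely}. \tag{14}$$
Put $\hat s_0=s_0$.

Given $\mathcal O$, the density of $\xi$ on $[-1,1]$ is proportional to $\exp(\xi H-\kappa\xi^2/2)$, where $H=\mathbf 1'(U'U)^{-1}Y_J$. We have $EH^2\le\kappa^2+\kappa$ and $\kappa\le100$. Consequently,
$$\text{with probability at least }1/2,\text{ the density of }\xi\text{ given }\mathcal O\text{ is at least }c\text{ on }[-1,1]. \tag{15}$$

*The inductive step.* Write
$$u_{k+1}=\sum_{l\in J}\beta_lu_l+u^\perp,\qquad U'u^\perp=0,\qquad \nu=\|u^\perp\|,\qquad a=1-\sum_{l\in J}\beta_l.$$
We claim that
$$a^2\le C\Delta\nu^2+n^{-20}. \tag{16}$$

The singular values of $U$ are at most $n^2$, and their product is at least $n^{-3T}$. So the smallest is at least $n^{-5T}$, and $\sum_l|\beta_l|\le n^{7T}$. Consider
$$z=D_k(\bar x+Gu_{k+1})-\sum_{l\in J}\beta_lD_{l-1}(\bar x+Gu_l)-a|\bar x|.$$
By (6) and (a), $z$ is within $n^{8T}\eta$ of $A(e^{k+1}-\sum_l\beta_le^l)$ in every component. Properties (a) and (b) then give
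$$\|z\|_n^2\le(1+C\Delta)\nu^2+n^{-30}. \tag{17}$$

For a lower bound, note that $z$ is described, in the sense of Lemma 3, by
$$f=s_kY_{k+1}-\sum_{l\in J}\beta_ls_{l-1}Y_l-a|\xi|\ \in\mathcal F.$$
We have $Y_{k+1}=a\xi+\sum_l\beta_lY_l+\gamma'u^\perp$. By (14), outside an event of probability $T/n\le\epsilon$,
$$f=\hat s_k\gamma'u^\perp+h,\qquad h=\sum_{l\in J}\beta_l(\hat s_k-\hat s_{l-1})Y_l+a(\hat s_k\xi-|\xi|).$$
The first term of $f$ is normal with mean zero and variance $\nu^2$, and is independent of $h$.

The sum in $h$ is a function of $\mathcal O$. The factor $\hat s_k\xi-|\xi|$ is zero on one half of $[-1,1]$, and is at most $-1$ on a quarter of it. On at least one of these two sets, $|h|\ge|a|/2$ throughout. By (15),
$$P(|h|\ge|a|/2)\ge c.$$

Put $K=|a|+\nu\log n$ and $\psi(t)=E\min((\nu N+t)^2,K^2)$, with $N$ standard normal. This function is even and nondecreasing in $|t|$. For $|t|\le|a|/2$ the truncation acts only when $|N|>\log n$, so $\psi(t)\ge\nu^2+t^2-K^2/n$. Lemma 3(i) now yields
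$$\|z\|_n^2\ge E\psi(h)-4\epsilon K^2\ge\nu^2+ca^2-C\epsilon(a^2+\nu^2\log^2n).$$
Comparison with (17) proves (16).

If $k+1$ is retained, block inversion shows that $\kappa$ increases by $a^2/\nu^2\le C\Delta$. Otherwise $\nu<n^{-3}$, and (16) gives $|a|\le Cn^{-3}$. The point $\sum_l\beta_lu_l+au_1$ of the affine hull is then within $Cn^{-3}/\delta\le n^{-2}$ of $u_{k+1}$. This proves (13).

By (15), $P(\hat s_k\xi<0)\ge c$ for every $k\le T$. Properties (14), (c) and (d) transfer this bound to the components of $x^k$. ■

**Remark 6.** *Restarts do not help in Proposition 4. By a union bound, $e^{cn/2}$ runs of the stated length all fail with high probability, if their starting points have no zero component and are chosen independently of the data. Also, the Picard iteration $x^{k+1}=A^{-1}(|x^k|+b)$ reaches any fixed accuracy from $x^0\in[-1,1]^n$ in $O(1/\delta)$ steps. For $\Delta=2\delta$, Proposition 5 says that no sign run improves on this order.*

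## 4. The Newton Method with a Dead Zone

A dead-zone run is the iteration
$$x^{k+1}=x^k-\big(A-D_{\mu_k}(x^k)\big)^{-1}\big(Ax^k-|x^k|-b\big). \tag{18}$$
It linearizes the large components as Newton's method does, and freezes the absolute values of the small ones as Picard's method does. Treating nearly active components separately is a familiar idea from projected Newton methods [2]. Here the zeros of $D_{\mu_k}$ absorb the error that the signs $\pm1$ would preserve.

**Proposition 7 Fast Finite Termination.** *There are absolute constants $K\ge1$, $\rho\in(1/2,1)$ and $C$ with the following property. Let the singular values of $B$ be at least $1+\delta$, where $n^{-1/30}\le\delta\le1$, and let $\|x^0\|_\infty\le1$. Put $\Lambda=\delta^{-1}\log^3n$, and let $T_1$ be the first index with $\rho^{T_1-1}\le\Lambda^{-6}$. Choose*
$$\mu_k=K\rho^{k-1}\quad(k<T_1),\qquad \mu_k=0\quad(k\ge T_1).$$
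*With probability at least $1-2/\log n$, iteration (18) on the instance (3) reaches $\bar x$ exactly within $C(\log(1/\delta)+\log\log n)$ steps.*

**Proof:** Apply Lemma 2 with $T=\lceil C\log\Lambda\rceil$. Then $\epsilon\sqrt n\le\Lambda/2$. The hypothesis on $\delta$ gives $\sqrt\epsilon=o(\Lambda^{-6})$.

*The phase with a dead zone.* We show that $\|u_k\|\le\rho^{k-1}$ for $1\le k\le T_1$. Since $D_0=0$, equation (5) gives $\|e^1\|_n\le1/(1+\delta)$. Hence $\|u_1\|\le1$.

Assume the bound for some $k<T_1$. Write
$$\tau=\rho^{k-1},\quad\mu=K\tau,\quad t=\|u_k\|\le\tau,\quad t_+=\|u_{k+1}\|.$$
Put $e=u_k'\gamma=tN$ with $N$ standard normal, $e_+=u_{k+1}'\gamma$ and $X=\xi+e$. Let $Z=\{|X|\le\mu\}$ be the dead zone, and let $W=\{X\xi<0\}$ be the event of a wrong sign.

By (5), the components of $Ae^{k+1}$ are described by
$$f=s_k(e_+-e)+|X|-|\xi|\in\mathcal F,\qquad |f|\le|e_+|+2|e|.$$
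Since $\|e^{k+1}\|\le\|Ae^{k+1}\|$, Lemma 3(ii) gives
$$t_+^2\le Ef^2+C\sqrt\epsilon\,(\tau^2+t_+^2). \tag{19}$$
On $Z$ we have $f^2=e^2-4|X\xi|1_W$. Outside $Z$ we have $f=s_ke_+-2|\xi|1_W$. Therefore
$$Ef^2-t_+^2\le E[e^2-e_+^2;Z]-4E[|X\xi|;Z\cap W]+4E[\xi^2+|\xi e_+|;W\setminus Z]. \tag{20}$$
We estimate the three terms.

Let $a=E[N^2;Z]$. We have $P(Z\mid N)\le\mu$ always, and $P(Z\mid N)\ge\tau/2$ when $|N|\le1$. So $c\tau\le a\le K\tau$. The probability $P(Z\mid N)$ is nonincreasing in $|N|$, which gives $a\le P(Z)$. Splitting $e_+$ into a multiple of $N$ and an independent part now shows that $E[e_+^2;Z]\ge at_+^2$. The first term of (20) is thus at most $a(t^2-t_+^2)$.

When $|N|\le1$, the interval between $0$ and $-e$ lies in $[-1,1]$, and every $\xi$ inside it gives a point of $Z\cap W$. Integration over this interval yields
$$4E[|X\xi|;Z\cap W]\ge\tfrac13E[|e|^3;|N|\le1]=c_1t^3,$$
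where $c_1\in(0,1/3)$ is an absolute constant.

On $W\setminus Z$ we have $|\xi|\le|e|$ and $|N|>K$. Also $P(W\mid\gamma)\le|e|/2$. The last term of (20) is therefore at most
$$2E[|e|^3+e^2|e_+|;|N|>K]\le\frac CK\,t^2(t+t_+).$$

Insert these estimates into (19) and divide by $a$. Since $\tau>\Lambda^{-6}$, we get
$$t_+^2\le t^2+\frac ta\Big(\frac CK\,t(t+t_+)-c_1t^2\Big)+o(\tau^2+t_+^2). \tag{21}$$
Here $t/a\le C$, and none of the constants $C$ and $c_1$ depends on $K$. For a large fixed $K$, inequality (21) implies $t_+\le2t+o(\tau)$.

If $t\le\tau/5$, it follows that $t_+\le\tau/2$. Otherwise $t_+\le3t$, the bracket in (21) is at most $-c_1t^2/2$, and $t/a\ge1/(5K)$. In that case
$$t_+^2\le\Big(1-\frac{c_1}{10K}\Big)\tau^2+o(\tau^2).$$
With $\rho^2=1-c_1/(20K)$, both cases give $t_+\le\rho\tau$. This completes the induction.

*The phase without a dead zone.* Daniels' theorem [5] states that the empirical distribution function $F_n$ of a uniform sample from $[0,1]$ satisfies $\sup_{t>0}F_n(t)/t\ge\lambda$ with probability $1/\lambda$, for $\lambda\ge1$. So, except with probability $1/\log n$,
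$$\#\{i:|\bar x_i|\le t\}\le nt\log n\quad\text{for all }t>0. \tag{22}$$

Let $q_k=\|e^k\|_\infty$. By (a) and (b),
$$q_{T_1}\le\Lambda^{-5},\qquad q_k\le\Lambda\|e^k\|_n+n^{-3}.$$
For $k\ge T_1$, equation (6) reads $(A-D_k)e^{k+1}=D_k\bar x-|\bar x|$. The right-hand side vanishes where $|\bar x_i|>q_k$, and elsewhere it is at most $2q_k$ in absolute value. By (22),
$$q_{k+1}\le2\Lambda\delta^{-1}\sqrt{\log n}\;q_k^{3/2}+n^{-3}\le\Lambda^2q_k^{3/2}+n^{-3}.$$
As long as $n^{-2}\le q_k\le\Lambda^{-5}$, this gives $q_{k+1}\le2q_k^{11/10}\le q_k^{21/20}$. After $O(\log\log n)$ further steps, $q_k<n^{-2}$.

By (22), every $|\bar x_i|$ exceeds $n^{-2}$. Hence $D_k=D(\bar x)$, and $x^{k+1}=\bar x$. ■

## 5. Conclusion

Singular values above 1 do not make the generalized Newton method fast, even on random and perfectly conditioned instances. Step sizes in $(0,1]$ do not remove a cost of order $1/\delta$ in the range of Proposition 5. In the range of Proposition 7, a dead zone reduces the dependence on $\delta$ to a logarithm.

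This is consistent with the experiments of [13]. The AVEs generated directly there had all singular values above 288, far inside the range of its convergence theorem. Its complementarity problems come from a distribution that we have not analyzed.

Our results are asymptotic, and the constants and exponents have not been optimized. Proposition 4 does not show that (2) never terminates. It remains open whether the iteration typically ends in a cycle on these instances. It would also be of interest to find the exact $\sigma$ at which (2) begins to succeed for $A=\sigma Q'$, and to decide whether a dead zone gives $O(\log n)$ iterations for every $\delta>0$.
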